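\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\textbf{Proof.} }{\ \rule{0.75em}{0.75em}\smallskip}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}_{\eta}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
\Large\bf Kolmogorov widths and the worst-case sparsity of $\ell_1^2-\eta\ell_2^2$ regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.} We study how many nonzero entries a minimizer of the Tikhonov functional with penalty $\alpha(\|\cdot\|_1^2-\eta\|\cdot\|_2^2)$ can have. Let $N_A(t)$ be the least dimension of a subspace that approximates all columns of an operator $A$ within $t$, and let $\tau=\sqrt{2\alpha\eta}$. For quadratic fidelity, $0<\eta<1$ and every bounded injective linear operator $A$, the largest support size of a global minimizer over all data lies between $\lfloor\frac14(1-\theta^2)^2N_A(\tau/\theta)\rfloor$ and $(1+N_A(\theta\tau))/(1-\theta^2)$, for each $0<\theta<1$. If $N_A$ is finite and slowly varying, this size is asymptotic to $N_A(\tau)$. The same holds for $\eta=1$ if the range of $A^*$ contains all coordinate vectors. For $0<\eta<1$, the lower bound extends to every weakly sequentially closed nonlinear operator $F$ with injective derivative $A=F'(0)$. The upper bound extends under a restriction on the curvature of $F$. We construct an operator with Lipschitz derivative and the tangential cone property for which it fails exponentially. We also show that minimizers are sparse for every fidelity exponent $q\ge1$ when $F$ is locally Lipschitz, which answers a question of Li and Ding.
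\end{quote}

{\bf Keywords.} Sparsity regularization, nonlinear inverse problem, $\ell_1^2-\eta\ell_2^2$ regularization, Kolmogorov width, restricted invertibility

\section{Introduction}

The non-convex penalty $\|\cdot\|_1^2-\eta\|\cdot\|_2^2$ was introduced by Li and Ding for linear ill-posed problems in \cite{LD25} and carried over to nonlinear problems in \cite{LD26}. The negative term is meant to promote sparsity. Both papers prove that minimizers have finite support when the fidelity term is quadratic. Finite support, however, already holds for $\eta=0$, so these theorems do not show what the negative term contributes. In this paper, we investigate how far they can be improved. It turns out that the negative term limits the size of the support independently of the data, much as a spectral cut-off limits the number of singular vectors in a reconstruction.

We consider an equation $F(x)=y$, where $F:\ell_2\to Y$ and $Y$ is a real Hilbert space. Given data with $\|y^\delta-y\|\le\delta$, one minimizes
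\begin{equation}\label{J}
\J(x)=\frac1q\|F(x)-y^\delta\|^q+\alpha\R(x),\qquad \R(x)=\|x\|_1^2-\eta\|x\|_2^2,
\end{equation}
where $q\ge1$, $\alpha>0$, $0\le\eta\le1$, and $\R=+\infty$ outside $\ell_1$. Here $\|\cdot\|_p$ is the $\ell_p$-norm, $\|x\|_0$ is the number of nonzero entries, $e_j$ is the $j$th coordinate vector, and $1_S=\sum_{j\in S}e_j$. A minimizer is global unless it is called local. Local minimizers are required to lie in $\ell_1$.

\subsection{Related works}

The closest results are \cite[Proposition 3.5]{LD25} and \cite[Theorem 2.14]{LD26}, together with their counterpart for $\alpha\ell_1-\beta\ell_2$ regularization in \cite{DH20}. They give no estimate of the support size, and the case $q\ne2$ is left open in \cite[Section 2.3]{LD26}. Yu and Huang \cite{YH26} have since proved recovery guarantees for $\R$ under null space and restricted isometry conditions. They also point out that $\R$ has the same homogeneity as the quadratic fidelity term.

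For $\ell_1$ penalties, Foucart, Tadmor and Zhong \cite{FTZ23} and Foucart \cite{F23} bound the support size under restricted isometry conditions, for data generated by a sparse or compressible vector. Zhang and Zhang \cite{ZZ12} treat separable concave penalties under conditions on the matrix and the noise. Concavity has also been used to bound nonzero entries from below \cite{CXY10}, to prove that active columns are linearly independent \cite{YL15}, and to prove finite support for measures \cite{PP20}. Our upper bound starts from the same kind of second-order condition. We are not aware of earlier bounds for $\R$ that are uniform in the data, or of lower bounds that match them for each individual operator.

Our lower bounds use the restricted invertibility principle of Bourgain and Tzafriri \cite{BT87}, in the form due to Spielman and Srivastava \cite{SS12} and Youssef \cite{Y14}. The idea of applying it to the contact points of a minimal ellipsoid is taken from \cite{V01,Y14}. Nikolov and Talwar \cite{NT13} connect a related construction with Kolmogorov widths. We combine these tools with Auerbach's classical maximal volume argument to certify global minimality for the non-convex functional \eqref{J}.

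\subsection{Contribution and organization}

For a bounded linear operator $A:\ell_2\to Y$ with columns $a_j=Ae_j$, and for $t>0$, let
\begin{equation}\label{N}
N_A(t)=\min\Big\{\dim V:\ V\subset Y\text{ a subspace},\ \sup_j\dist(a_j,V)\le t\Big\},
\end{equation}
with the value $\infty$ if no finite-dimensional $V$ qualifies. This is the counting function of the Kolmogorov widths of the set of columns, cf.\ \cite{P85}. For $q=2$, we put $\tau=\sqrt{2\alpha\eta}$ and
\begin{equation*}
s_F(\alpha,\eta)=\sup\big\{\|x\|_0:\ x\text{ minimizes }\J\text{ for some }y^\delta\text{ with }\|y^\delta-F(0)\|\le1\big\}.
\end{equation*}
For linear $F$, minimizers scale with the data, so the restriction on $y^\delta$ has no effect.

For $0<\eta<1$, every injective $A$ and every $0<\theta<1$, we prove
\begin{equation}\label{main}
\Big\lfloor\frac{(1-\theta^2)^2}{4}\,N_A(\tau/\theta)\Big\rfloor\ \le\ s_A(\alpha,\eta)\ \le\ \frac{1+N_A(\theta\tau)}{1-\theta^2}.
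\end{equation}
Since $\theta$ may be close to one, this identifies $\sqrt{2\alpha\eta}$ as the cut-off level. A second lower bound has a leading factor arbitrarily close to one. It gives $s_A(\alpha,\eta)/N_A(\tau)\to1$ as $\alpha\to0$ whenever $N_A$ is finite and slowly varying. These results include $\eta=1$ if every $e_j$ lies in the range of $A^*$.

For nonlinear operators, the two sides of \eqref{main} behave differently. When $0<\eta<1$, the lower bounds hold for every weakly sequentially closed $F$ with injective derivative $A=F'(0)$. The upper bound holds, with a modified level, under the curvature condition in Assumption \ref{assU}. The conditions used for convergence rates in \cite{LD26} yield only $\|x\|_0=\mathcal O((1+\delta/\alpha)^2)$ for small $\alpha$ and $\delta^2/\alpha$, and we construct an operator for which this order is attained. Its minimizers can have of order $1/\alpha$ nonzero entries, while those of all its linearizations have $\mathcal O(\log(1/\alpha))$ for fixed $\eta>0$.

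Section \ref{sec2} contains the upper bounds, including sparsity for all $q\ge1$. Section \ref{sec3} proves the lower bounds. Section \ref{sec4} shows where the data-independent bound ceases to hold. Section \ref{sec5} computes the exact asymptotics for the recovery of a power series.

\section{Upper bounds for the support size}\label{sec2}

Let $x\in\ell_1$, let $S$ be a finite subset of its support, and put $\sigma=\sum_{j\in S}\operatorname{sgn}(x_j)e_j$. If $h$ is supported in $S$ and $|h_j|\le|x_j|$ for all $j$, then $\|x+h\|_1=\|x\|_1+\langle\sigma,h\rangle$. Hence
\begin{equation}\label{expand}
\R(x+h)-\R(x)=2\|x\|_1\langle\sigma,h\rangle-2\eta\langle x,h\rangle+\langle\sigma,h\rangle^2-\eta\|h\|_2^2.
\end{equation}
The linear and the quadratic part of this identity each give a bound.

\subsection{The case $q\ge1$}

The first bound adapts a standard counting argument, cf.\ \cite[Lemma 3.2]{FTZ23}. It needs no derivative of $F$.

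\begin{theorem}\label{first}
{\bf (Sparsity)} Let $q\ge1$ and $0\le\eta\le1$, and let $x\ne0$ be a local minimizer of $\J$. Put $r=\|F(x)-y^\delta\|$, and suppose that
\[
\Lambda=\limsup_{\|h\|_2\to0}\frac{\|F(x+h)-F(x)\|}{\|h\|_2}<\infty.
\]
Then, with the convention $0^0=1$,
\[
\|x\|_0\le2+\Big(\frac{\Lambda r^{q-1}}{2\alpha\|x\|_1}\Big)^2.
\]
\end{theorem}

\begin{proof}
Let $S$ be a subset of the support with $k\ge1$ elements, and take $h=-t\sigma$ with $t\downarrow0$. By \eqref{expand}, the penalty $\alpha\R$ decreases by at least $2\alpha t(k-1)\|x\|_1-\mathcal O(t^2)$. The fidelity term increases by at most $r^{q-1}\Lambda t\sqrt k+o(t)$. Thus $2\alpha(k-1)\|x\|_1\le\Lambda r^{q-1}\sqrt k$. Since $(k-1)^2/k\ge k-2$, the stated bound holds for $k$, and $S$ was arbitrary.
\end{proof}

\begin{remark}\label{remrate}
Let $q=2$ and $0<\eta<1$. For a sparse solution $x^\dagger\ne0$, under a source condition and the tangential cone condition, {\rm\cite[Theorem 3.11]{LD26}} shows that minimizers satisfy $r\le C(\delta+\alpha)$ and $\|x-x^\dagger\|_1\le C(\delta+\alpha)^2/\alpha$ when $\alpha$ and $\delta^2/\alpha$ are small. The cone condition bounds $F$ only relative to $x^\dagger$, so assume also that $F$ is Lipschitz near $x^\dagger$, as it is under {\rm\cite[Assumption 3.1]{LD26}}. Then Theorem \ref{first} gives
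\begin{equation}\label{firstrate}
\|x\|_0\le C'(1+\delta/\alpha)^2.
\end{equation}
\end{remark}

\subsection{The case $q=2$}

\begin{assumption}\label{assU}
The operator $F$ is Fr\'echet differentiable at $x$. There are a bounded linear operator $A:\ell_2\to Y$ and constants $M>0$, $\gamma\ge0$, $\kappa\ge0$ such that, for all small $h$,
\[
\|F'(x)h\|\le M\|Ah\|,\qquad
\|F(x+h)-F(x)-F'(x)h\|\le\frac\gamma2\|h\|_2^2+\frac\kappa2\|Ah\|^2.
\]
\end{assumption}

For $F=A$, one can take $M=1$ and $\gamma=\kappa=0$. If $F(x)=\Phi(Ax)$ with $\Phi'$ bounded and Lipschitz, one can take $\gamma=0$. If $F'$ is $\gamma$-Lipschitz, one can take $A=F'(x)$, $M=1$ and $\kappa=0$.

\begin{theorem}\label{upper}
{\bf (Upper bound)} Let $q=2$ and $0<\eta\le1$, and let $x$ be a local minimizer of $\J$ at which Assumption \ref{assU} holds. Suppose that $r=\|F(x)-y^\delta\|$ satisfies $\gamma r<\tau^2$. Then, for every $0<\theta<1$,
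\[
\|x\|_0\le\frac{1+N_A(\theta\tau_x)}{1-\theta^2},\qquad\text{where}\quad \tau_x=\Big(\frac{\tau^2-\gamma r}{M^2+\kappa r}\Big)^{1/2}.
\]
In particular, for $F=A$ the bound holds with $\tau_x=\tau$ for all data.
\end{theorem}

\begin{proof}
Let $S$ be a subset of the support with $k$ elements. Let $h$ be supported in $S$ with $\langle\sigma,h\rangle=0$. By \eqref{expand} and Assumption \ref{assU}, as $t\to0$,
\begin{align*}
0&\le\J(x+th)+\J(x-th)-2\J(x)\\
&\le t^2\Big[\|F'(x)h\|^2+r\big(\gamma\|h\|_2^2+\kappa\|Ah\|^2\big)-\tau^2\|h\|_2^2\Big]+\mathcal O(|t|^3).
\end{align*}
Therefore $\|Ah\|\ge\tau_x\|h\|_2$.

We may assume that $n=N_A(\theta\tau_x)$ is finite. Let $V$ be a subspace attaining the minimum in \eqref{N}, and let $P$ be the orthogonal projection onto $V^\perp$. The vectors $h$ above that also satisfy $Ah\perp V$ form a space of dimension at least $k-1-n$. For an orthonormal basis $(h_l)$ of this space,
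\[
(k-1-n)\tau_x^2\le\sum_l\|PAh_l\|^2\le\sum_{j\in S}\|Pa_j\|^2\le k\theta^2\tau_x^2.
\]
This gives $k\le(1+n)/(1-\theta^2)$.
\end{proof}

\section{Lower bounds for the support size}\label{sec3}

In this section $q=2$. We show that Theorem \ref{upper} has a converse under the following assumption.

\begin{assumption}\label{assL}
One of the following holds.\\
(1) $0<\eta<1$, $F$ is weakly sequentially closed and Fr\'echet differentiable at $0$, and $A=F'(0)$ is injective.\\
(2) $\eta=1$, $F=A$ is bounded and linear, and every $e_j$ lies in the range of $A^*$.
\end{assumption}

In case (1), minimizers exist for all data \cite[Section 2.1]{LD26}. To produce a global minimizer with a given support, we must select well-conditioned columns and also control competitors that use all the remaining columns.

\subsection{Selection of the columns}

We write $u\otimes u$ for the operator $\langle\cdot,u\rangle u$, and $\preceq$ for the order of symmetric operators. The next statement is \cite[Theorem 1.1]{Y14}, applied to the matrix with columns $\sqrt{c_j}\,u_j$ and the diagonal matrix with entries $\sqrt{c_j}$.

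\begin{lemma}\label{RI}
{\bf (Restricted invertibility)} Let finitely many vectors $u_j$ and weights $c_j>0$ satisfy $\sum c_ju_j\otimes u_j\preceq I$ and $d=\sum c_j\|u_j\|^2>0$. For each $0<\vartheta<1$, there is an index set $S$ with $|S|\ge\lfloor(1-\vartheta)^2d\rfloor$ such that
\[
\Big\|\sum_{j\in S}h_ju_j\Big\|>\vartheta\Big(\frac{d}{\sum c_j}\Big)^{1/2}\|h\|_2\qquad\text{for all }h\in\mathbb R^S\setminus\{0\}.
\]
\end{lemma}

We apply this lemma after a change of norm that shortens the long columns.

\begin{lemma}\label{john}
Let $t>\limsup_j\|a_j\|$ and $N_A(t)\ge1$. There is a linear operator $T:Y\to Y$ such that
\begin{equation}\label{T}
\|T\|\le1/t,\qquad \|u_j\|\le1\ \text{ for all }j,\quad\text{where }u_j=Ta_j.
\end{equation}
Moreover, there are a finite set $C$ and weights $c_j>0$, $j\in C$, with
\[
\|u_j\|=1\ \ (j\in C),\qquad \sum_{j\in C}c_ju_j\otimes u_j\preceq I,\qquad d=\sum_{j\in C}c_j\ge N_A(t).
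\]
\end{lemma}

\begin{proof}
The set $D=\{j:\|a_j\|>t\}$ is finite and nonempty. Let $Y_0=\operatorname{span}\{a_j:j\in D\}$. Maximize $\log\det Q$ over positive definite operators $Q$ on $Y_0$ subject to
\[
Q\preceq t^{-2}I,\qquad \langle Qa_j,a_j\rangle\le1\quad(j\in D).
\]
A maximizer exists by compactness, and small multiples of $I$ are strictly feasible. The Karush--Kuhn--Tucker conditions give $c_j\ge0$ and $W\succeq0$ with
\[
Q^{-1}=\sum_{j\in D}c_ja_j\otimes a_j+W,\qquad c_j(1-\langle Qa_j,a_j\rangle)=0,\qquad W(t^{-2}I-Q)=0.
\]
Let $T=Q^{1/2}$ on $Y_0$ and $T=0$ on $Y_0^\perp$, and put $C=\{j\in D:c_j>0\}$. Then \eqref{T} holds, and $\|u_j\|=1$ for $j\in C$. On $Y_0$ we have
\[
\Sigma:=\sum_{j\in C}c_ju_j\otimes u_j=I-Q^{1/2}WQ^{1/2}\preceq I.
\]
The range $V$ of $t^{-2}I-Q$ is invariant under $Q^{1/2}$, and $W$ vanishes on it. Thus $\Sigma=I$ on $V$, and $d=\tr\Sigma\ge\dim V$.

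On the orthogonal complement of $V$ in $Y_0$ we have $Q=t^{-2}I$. Hence $\dist(a_j,V)^2\le t^2\langle Qa_j,a_j\rangle\le t^2$ for $j\in D$. The other columns have norm at most $t$. It follows that $\dim V\ge N_A(t)$.
\end{proof}

If $T$ satisfies \eqref{T} and $\|TAh\|\ge\vartheta\|h\|_2$ for all $h$ supported in $S$, then the triangle inequality gives
\begin{equation}\label{two}
\vartheta\|h\|_2\le t^{-1}\|A(h+w)\|+\|w\|_1\qquad\text{for all $h$ supported in $S$ and all }w\in\ell_1.
\end{equation}
This estimate will suffice when $\vartheta$ is large enough. To keep nearly $N_A(t)$ columns we must allow small $\vartheta$, and we compensate with an estimate in the maximum norm.

\begin{lemma}\label{auer}
Let $0<\varepsilon<1/4$, $\sqrt\varepsilon\,t>\limsup_j\|a_j\|$ and $N_A(t)\ge1$. There is a finite set $S$ with $|S|\ge\lfloor(1-\varepsilon)^4N_A(t)\rfloor$ such that \eqref{two} holds with $\vartheta=\varepsilon^2/2$ and, for the same $h$ and $w$,
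\begin{equation}\label{inf}
\|h\|_\infty\le\varepsilon^{-1/2}t^{-1}\|A(h+w)\|+\|w\|_1.
\end{equation}
\end{lemma}

\begin{proof}
Take $T$, $u_j$, $c_j$ and $d$ from Lemma \ref{john}, and put $n=\lceil(1-\varepsilon)N_A(t)\rceil$. For any subspace $Z$ of dimension less than $n$,
\[
\sum_{j\in C}c_j\dist(u_j,Z)^2\ge d-(n-1)>\varepsilon d.
\]
So some $u_j$ with $j\in C$ has distance greater than $\sqrt\varepsilon$ from $Z$.

The set $D'=\{j:\|u_j\|>\sqrt\varepsilon\}$ is finite and contains $C$. Choose $S_1\subset D'$ with $n$ elements so that the Gram matrix $G$ of $(u_j)_{j\in S_1}$ has maximal determinant. By the preceding observation, this determinant is positive. For $i\in S_1$, let $Z_i$ be the span of the other $n-1$ vectors. Maximality gives $\dist(u_j,Z_i)\le\dist(u_i,Z_i)$ for $j\in D'$. In particular, $\dist(u_i,Z_i)>\sqrt\varepsilon$, so the same inequality also holds for $j\notin D'$.

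Let $(u_i^*)$ be the basis biorthogonal to $(u_i)_{i\in S_1}$ in its span. Then $u_i^*\perp Z_i$ and $\|u_i^*\|=1/\dist(u_i,Z_i)$. Hence
\[
\|u_i^*\|\le\varepsilon^{-1/2},\qquad|\langle u_i^*,u_j\rangle|\le1\quad\text{for all }j.
\]
For $h$ supported in $S_1$, we have $h_i=\langle u_i^*,TA(h+w)\rangle-\langle u_i^*,TAw\rangle$. This proves \eqref{inf} for every $S\subset S_1$.

Next, $\tr G^{-1}=\sum\|u_i^*\|^2\le n/\varepsilon$, so at most $\varepsilon n$ eigenvalues of $G$ are smaller than $\varepsilon^2$. Thus $G\succeq\varepsilon^2P$ for an orthogonal projection $P$ on $\mathbb R^{S_1}$ of rank at least $(1-\varepsilon)n$. Apply Lemma \ref{RI} to the vectors $Pe_i$, with unit weights and parameter $\varepsilon$. We obtain $S\subset S_1$ with $|S|\ge\lfloor(1-\varepsilon)^3n\rfloor$ such that
\[
\|TAh\|\ge\varepsilon\|Ph\|_2\ge\varepsilon^2\sqrt{1-\varepsilon}\,\|h\|_2\ge\tfrac12\varepsilon^2\|h\|_2
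\]
for all $h$ supported in $S$. This yields \eqref{two}.
\end{proof}

\subsection{Construction of global minimizers}

Let $S$ have $k\ge2$ elements, and put $\bar x=1_S/k$. For $z\in\ell_1$, we define
\[
p=\sum_{j\in S}\max\{z_j,0\}e_j,\quad w=z-p,\quad m=\|p\|_1,\quad b=\|w\|_1,\quad g=p-m\bar x.
\]
The vectors $p$ and $w$ have disjoint supports, and $g\perp\bar x$. We set
\[
\E(z)=\tau^{-2}\|A(z-\bar x)\|^2+\tfrac12(m-1)^2+2mb.
\]

\begin{definition}
The set $S$ is called admissible if there is $0<\lambda<1$ such that $\|g\|_2^2\le\lambda\E(z)$ for all $z\in\ell_1$.
\end{definition}

\begin{lemma}\label{adm}
The set $S$ is admissible in each of the following cases.\\
(1) Estimate \eqref{two} holds with $2\vartheta>1+\tau^2/t^2$.\\
(2) For some $0<\varepsilon<1/4$, we have $k\ge10\varepsilon^{-2}$, and \eqref{two} and \eqref{inf} hold with $\vartheta=\varepsilon^2/2$ and $t=10\varepsilon^{-5/2}\tau$.
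\end{lemma}

\begin{proof}
Put $h=p-\bar x=g+(m-1)\bar x$ and $\rho=t^{-1}\|A(z-\bar x)\|$. Then $h+w=z-\bar x$, $\|g\|_2\le\|h\|_2$ and $\|g\|_2\le\|p\|_2\le m$. In case (1),
\[
2\vartheta\|g\|_2^2\le2\|g\|_2\,\rho+2mb\le\frac{\tau^2}{t^2}\|g\|_2^2+\frac{t^2}{\tau^2}\rho^2+2mb\le\frac{\tau^2}{t^2}\|g\|_2^2+\E(z).
\]
So we can take $\lambda=(2\vartheta-\tau^2/t^2)^{-1}$.

In case (2), $\E(z)=100\varepsilon^{-5}\rho^2+\frac12(m-1)^2+2mb$. Put $\zeta=\varepsilon^{-1/2}\rho+|m-1|/k$. By \eqref{inf},
\[
\|g\|_2^2=\langle g,p\rangle\le m\|g\|_\infty\le m(b+\zeta).
\]
If $\zeta\le b/2$, the right-hand side is at most $\frac34\E(z)$. If $\zeta>b/2$, then \eqref{two} gives
\[
\|g\|_2\le2\varepsilon^{-2}(\rho+2\zeta)\le6\varepsilon^{-5/2}\rho+\tfrac25|m-1|.
\]
Hence $\|g\|_2^2\le72\varepsilon^{-5}\rho^2+\frac8{25}(m-1)^2\le\frac34\E(z)$.
\end{proof}

\begin{lemma}\label{real}
Under Assumption \ref{assL}, every admissible set $S$ satisfies $|S|\le s_F(\alpha,\eta)$.
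\end{lemma}

\begin{proof}
Put $c=1-\eta/k\ge\frac12$ and $\nu=\frac14(1-\lambda)\sqrt{1-\eta}$. There is $\omega\in Y$ such that $\xi=A^*\omega$ satisfies
\begin{equation}\label{cert}
\xi_j=c\quad(j\in S),\qquad|\xi_j|\le\nu\quad(j\notin S).
\end{equation}
In case (2) of Assumption \ref{assL} this is immediate. In case (1), $\nu>0$ and the range of $A^*$ is dense. The restriction map from this range to $\mathbb R^S$ is therefore onto and has a bounded right inverse. We approximate $c1_S$ by an element of the range, and then use the right inverse to correct the small error on $S$.

Let $y_0=A\bar x+2\alpha\omega$ and $\J_0(z)=\frac12\|Az-y_0\|^2+\alpha\R(z)$. Since $\R(\bar x)=\langle\xi,\bar x\rangle=c$, we have for $z\in\ell_1$
\[
\Delta(z):=\frac{\J_0(z)-\J_0(\bar x)}{\alpha}=\frac{\eta}{\tau^2}\|A(z-\bar x)\|^2+\R(z)-2\langle\xi,z\rangle+c.
\]
The entries of $w$ in $S$ are nonpositive, so $\langle\xi,z\rangle\le cm+\nu b$. From $\|z\|_1=m+b$ and $\|z\|_2^2\le\|g\|_2^2+m^2/k+b^2$, we get
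\[
\R(z)\ge cm^2+2mb+(1-\eta)b^2-\eta\|g\|_2^2.
\]
Write $H=\frac12(m-1)^2+2mb$. These two estimates and admissibility yield
\[
\Delta(z)\ge(1-\lambda)\Big(\frac\eta{\tau^2}\|A(z-\bar x)\|^2+H\Big)+(1-\eta)b^2-2\nu b.
\]
We claim that $2\nu b\le\frac12(1-\lambda)H+(1-\eta)b^2$. If $m\ge\frac12$, this follows from $H\ge b$. If $m<\frac12$, it follows from $H\ge\frac18$ and $2\nu b\le\frac1{16}(1-\lambda)^2+(1-\eta)b^2$. Consequently,
\[
\Delta(z)\ge\tfrac12\eta(1-\lambda)\E(z).
\]
Thus $\bar x$ minimizes $\J_0$. Along any minimizing sequence we have $\E\to0$. This forces $m\to1$, $b\to0$ and $g\to0$, so the sequence converges to $\bar x$ in $\ell_1$. If $F=A$, the proof is completed by rescaling $y_0$.

It remains to treat nonlinear $F$, for which $\eta<1$. For small $\mu>0$, let $\mu z_\mu$ minimize $\J$ with data $F(0)+\mu y_0$. Comparison with $0$ gives $\alpha(1-\eta)\|z_\mu\|_1^2\le\frac12\|y_0\|^2$. By differentiability at $0$, we have $\mu^{-2}\J(\mu z)\to\J_0(z)$ as $\mu\to0$, uniformly on bounded subsets of $\ell_1$. Since $\J(\mu z_\mu)\le\J(\mu\bar x)$, it follows that $\J_0(z_\mu)\to\J_0(\bar x)$. Hence $z_\mu\to\bar x$, and the support of $z_\mu$ contains $S$ for small $\mu$.
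\end{proof}

\subsection{Main estimates}

\begin{theorem}\label{lower}
{\bf (Lower bound)} Let $q=2$, and let Assumption \ref{assL} hold.\\
(1) If $\limsup_j\|a_j\|>\tau$, then $s_F(\alpha,\eta)=\infty$.\\
(2) For every $0<\theta<1$,
\[
s_F(\alpha,\eta)\ge\big\lfloor\tfrac14(1-\theta^2)^2N_A(\tau/\theta)\big\rfloor.
\]
(3) For every $0<\varepsilon<1/4$,
\[
s_F(\alpha,\eta)\ge(1-4\varepsilon)N_A(10\varepsilon^{-5/2}\tau)-11\varepsilon^{-2}.
\]
\end{theorem}

\begin{proof}
Put $L=\limsup_j\|a_j\|$. If $L>\tau$, we can choose $t>L$ and $\vartheta<L/t$ with $2\vartheta>1+\tau^2/t^2$. Let $P$ project onto the orthogonal complement of the finitely many columns of norm greater than $t$. Then $T=P/t$ satisfies \eqref{T}. Since $a_j\rightharpoonup0$ and $I-P$ has finite rank, we have $u_j\rightharpoonup0$ and $\limsup\|u_j\|=L/t$. For every $k$ we can therefore select $k$ of the vectors $u_j$ whose Gram matrix is at least $\vartheta^2I$. Lemmas \ref{adm}(1) and \ref{real} give (1).

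For (2) and (3), we may now assume $L\le\tau$. Note first that $s_F(\alpha,\eta)\ge1$. Indeed, for the data $F(0)+\mu a_1$ with small $\mu>0$, the vector $e_1$ is a descent direction at $0$. A minimizer exists for these data; in case (2) of Assumption \ref{assL}, $\mu e_1$ is one.

So we may assume that the right-hand side in (2) is at least $2$. Apply Lemma \ref{john} with $t=\tau/\theta$, and then Lemma \ref{RI} with parameter $(1+\theta^2)/2$. The resulting set has the required size. Because the inequality in Lemma \ref{RI} is strict and $S$ is finite, \eqref{two} holds with some $\vartheta>(1+\theta^2)/2$. Lemmas \ref{adm}(1) and \ref{real} give (2).

For (3), put $t=10\varepsilon^{-5/2}\tau$ and $n=\lfloor(1-\varepsilon)^4N_A(t)\rfloor\ge(1-4\varepsilon)N_A(t)-1$. If $n<10\varepsilon^{-2}$, the claimed bound is negative. Otherwise, since $\sqrt\varepsilon\,t>L$, Lemmas \ref{auer}, \ref{adm}(2) and \ref{real} give $s_F(\alpha,\eta)\ge n$.
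\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main}. They also determine the growth of the support as $\alpha\to0$.

\begin{theorem}\label{asym}
{\bf (Asymptotics)} Let $q=2$, and let Assumption \ref{assL} hold with $\eta$ fixed. Suppose that Assumption \ref{assU} holds at every $x$ with $A=F'(0)$, $\gamma=0$, and fixed $M$ and $\kappa$; this is automatic for linear $F$. Then the following hold as $\alpha\to0$.\\
(1) If $N_A(t)\asymp t^{-\beta}$ as $t\to0$, where $\beta>0$, then $s_F(\alpha,\eta)\asymp(\alpha\eta)^{-\beta/2}$.\\
(2) If $N_A$ is finite and slowly varying, that is, $N_A(2t)/N_A(t)\to1$ as $t\to0$, then
\[
\frac{s_F(\alpha,\eta)}{N_A(\sqrt{2\alpha\eta})}\to1.
\]
\end{theorem}

\begin{proof}
For a minimizer in the definition of $s_F$, comparison with $0$ gives $r\le1$. Theorem \ref{upper} then yields
\[
s_F(\alpha,\eta)\le\frac{1+N_A\big(\theta\tau/\sqrt{M^2+\kappa}\big)}{1-\theta^2}.
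\]
Together with Theorem \ref{lower}(2), this proves (1). Since the columns are linearly independent, $N_A(t)\to\infty$ as $t\to0$. In case (2), monotonicity gives $N_A(ct)/N_A(t)\to1$ for every $c>0$. By the displayed bound and Theorem \ref{lower}(3), all limit points of the quotient lie in $[1-4\varepsilon,(1-\theta^2)^{-1}]$. Now let $\varepsilon,\theta\to0$.
\end{proof}

Injectivity alone is not enough when $\eta=1$. The following example adapts a construction of Lorenz \cite[Section 5.2]{L08} for the $\ell_0$ penalty.

\begin{example}
{\bf (The case $\eta=1$)} Choose a dense sequence $(v_j)$ of finitely supported vectors in the unit sphere of $\ell_2$, whose last nonzero positions $n_j$ are strictly increasing. Put $Ae_j=\mu_jv_j$, where $\mu_j>0$ and $\sum_{i>j}\mu_i<\mu_j|(v_j)_{n_j}|$. Then $A$ is compact. It is injective, since $(Ax)_{n_j}\ne0$ whenever $|x_j|=\|x\|_\infty>0$. For $\eta=1$, multiples of the $e_j$ show that $\inf\J=0$ for all data. Every minimizer thus has $\mathcal R_1(x)=0$, and so has at most one nonzero entry.
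\end{example}

\section{Limits of the data-independent bound}\label{sec4}

\subsection{Linear operators}

The bound in Theorem \ref{upper} depends on $\eta>0$, on $q=2$, and on minimality. In particular, it does not hold for all stationary points, which are the objects of the convergence theorem for the half variation algorithm in \cite{LD26}.

\begin{theorem}
Let $F=A$ be bounded, linear and injective, and fix $\alpha>0$. As $y^\delta$ ranges over $Y$, each of the following has unbounded support size:\\
(1) stationary points, for $q=2$ and $0\le\eta\le1$;\\
(2) minimizers, for $q=2$ and $\eta=0$;\\
(3) minimizers, for $q\ne2$ and $0<\eta<1$.
\end{theorem}

\begin{proof}
Take any set $S$ with $k\ge2$ elements. Choose $\xi=A^*\omega$ as in \eqref{cert} with $\nu=1$, and let $y^\delta=A\bar x+2\alpha\omega$. Then
\[
A^*(y^\delta-A\bar x)+2\alpha\eta\bar x=2\alpha(\xi+\eta\bar x)\in\partial(\alpha\|\cdot\|_1^2)(\bar x).
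\]
So $\bar x$ is stationary, which proves (1). For $\eta=0$ the functional is convex, and (2) follows.

For (3), let $z_\beta$ be a minimizer for the data $A1_S$ and the regularization parameter $\beta$. Comparison with $1_S$ shows that $z_\beta$ is bounded and that $Az_\beta\to A1_S$ as $\beta\to0$. By injectivity $z_\beta\rightharpoonup1_S$, so $\|z_\beta\|_0\ge k$ for small $\beta$. For $t>0$, the vector $tz_\beta$ is a minimizer for the data $tA1_S$ and the parameter $\beta t^{q-2}$. We choose $t$ so that this parameter equals $\alpha$.
\end{proof}

\subsection{Nonlinear operators}

Convergence rates are obtained in \cite{LD26} from a source condition together with either a Lipschitz derivative or the tangential cone condition. We show that even all three, with arbitrarily small nonlinearity constants, allow no improvement of \eqref{firstrate}.

Split $\{2,3,\dots\}$ into blocks $S_k$ of size $4^k$, $k\ge1$. Put $f_k=2^{-k}1_{S_k}$ and $\mu_k=2^{-4^k}$. Let $Q_k$ be the orthogonal projection onto the vectors that are supported in $S_k$ and have zero sum. For $0<\gamma<1/6$, we define $F:\ell_2\to\ell_2$ by
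\begin{gather}
Bx=x_1e_1+\sum_k\big(\langle x,f_k\rangle f_k+\mu_kQ_kx\big),\qquad
\psi_k(x)=\gamma\mu_k\Big(\sqrt{\mu_k^2+\|Q_kx\|_2^2}-\mu_k\Big),\nonumber\\
F(x)=Bx-\sum_k\psi_k(x)f_k.\label{F}
\end{gather}
The exact solution is $x^\dagger=e_1$.

\begin{lemma}\label{props}
The operator $F$ is injective, weakly sequentially closed and Fr\'echet differentiable, and $F'(x^\dagger)^*e_1=e_1$. For all $x,z\in\ell_2$, the operator $F'(x)$ is injective, and
\begin{gather*}
\|F'(z)-F'(x)\|\le\gamma\|z-x\|_2,\\
\|F(z)-F(x)-F'(x)(z-x)\|\le3\gamma\|F(z)-F(x)\|,\\
N_{F'(x)}(t)\le5\log_2(1/t)\qquad(0<t\le1/2).
\end{gather*}
\end{lemma}

\begin{proof}
Each coordinate of $F$ is a continuous function of finitely many coordinates, so $F$ is weakly sequentially closed. The gradient of $\psi_k$ lies in the range of $Q_k$ and has norm at most $\gamma\mu_k$, and $0\preceq\nabla^2\psi_k\preceq\gamma Q_k$. This gives differentiability, the Lipschitz bound, and $\|(F'(x)-B)h\|\le\gamma\|Bh\|$. By integration, $\|F(z)-F(x)\|\ge(1-\gamma)\|B(z-x)\|$, and the Taylor remainder is at most $2\gamma\|B(z-x)\|$. The cone condition follows. So does the injectivity of $F$ and $F'(x)$, because $B$ is injective. Also $F'(e_1)=B=B^*$ and $Be_1=e_1$.

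For $j\in S_k$, the column $F'(x)e_j$ is supported in $S_k$, has norm at most $3\cdot2^{-k}$, and lies within $\mu_k$ of $\mathbb Rf_k$. In \eqref{N} we may therefore use the span of $e_1$, of all blocks with $\mu_k>t$, and of all $f_k$ with $3\cdot2^{-k}>t$. Its dimension is at most $1+\frac43\log_2(1/t)+\log_2(3/t)\le5\log_2(1/t)$.
\end{proof}

By Theorem \ref{upper}, minimizers for any linearization of $F$ have $\mathcal O(\log(1/(\alpha\eta)))$ nonzero entries as $\alpha\eta\to0$, for all data. For $F$ itself, the support can be exponentially larger.

\begin{theorem}\label{counter}
{\bf (Sharpness of \eqref{firstrate})} There is an absolute constant $c_0>0$ with the following property. Let $F$ be given by \eqref{F}, let $q=2$ and $0<\eta\le1$, and suppose that $72\alpha/\gamma\le\delta\le\sqrt{c_0\alpha}$. Then there are data with $\|y^\delta-F(x^\dagger)\|\le\delta$ for which $\J$ has a unique minimizer $x$, and
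\[
\|x\|_0\ge\frac1{64}\Big(\frac\delta\alpha\Big)^2.
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $4\alpha2^k\le\delta$, and put $n=4^k$. Then $2^k>\delta/(8\alpha)\ge9/\gamma$ and $\alpha n\le c_0$. With $m=\min\{\alpha,\mu_k/8\}$, we set
\[
x=(1-m)e_1+\frac mn1_{S_k},\qquad\sigma=e_1+1_{S_k},\qquad\xi=\sigma-\eta x,\qquad y^\delta=x+2\alpha\xi.
\]
Then $F(e_1)=e_1$, $F(x)=x$ and $B\xi=\xi$. Moreover, $\|y^\delta-e_1\|\le2m+2\alpha(2^k+1)\le\delta$. Since $\|x\|_0=n+1$, it suffices to show that $x$ is the unique minimizer.

We first localize the competitors. If $\J(z)\le\J(e_1)$, then
\[
|z_1-1|\le\delta+\sqrt{\delta^2+2\alpha},\qquad
(1-\eta)z_1^2+2|z_1|\sum_{j>1}|z_j|\le\R(z)\le1-\eta+\frac{\delta^2}{2\alpha}.
\]
The numbers $\alpha$, $\delta$ and $\delta^2/\alpha$ are at most $c_0$, so $\|z-x\|_1=\mathcal O(\sqrt{c_0})$ with an absolute constant. We fix $c_0\le1/30$ so small that $\|z-x\|_1\le1/24$. It remains to prove $\J(z)>\J(x)$ when $h=z-x$ satisfies $0<\|h\|_1\le1/24$.

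Put $\psi=\psi_k(z)$ and
\[
b=\|z\|_1-\langle\sigma,z\rangle,\qquad u=\|Q_kz\|_2,\qquad\rho=\langle F(z)-x,f_k\rangle=\langle h,f_k\rangle-\psi.
\]
Then $0\le b\le2\|h\|_1\le1/12$ and $0\le\psi\le\gamma\mu_ku$. We have $\langle\xi,f_k\rangle\ge2^{k-1}$ and
\begin{gather*}
\langle\xi,F(z)-x\rangle=\langle\xi,h\rangle-\psi\langle\xi,f_k\rangle,\\
\R(z)-\R(x)-2\langle\xi,h\rangle=(\|z\|_1-1)^2+2b-\eta\|h\|_2^2.
\end{gather*}
Expanding the fidelity term, we obtain
\begin{equation}\label{c1}
\frac{\J(z)-\J(x)}\alpha\ge\frac{h_1^2+\rho^2}{2\alpha}+2^k\psi+2b-\|h\|_2^2.
\end{equation}
The part of $z$ outside $\{1\}\cup S_k$ has $\ell_1$-norm at most $b$. Hence
\begin{equation}\label{c2}
\|h\|_2^2\le h_1^2+(\rho+\psi)^2+u^2+b^2\le h_1^2+2\rho^2+2u^2+b^2.
\end{equation}
If $u\le\mu_k$, then $\psi\ge\gamma u^2/3$, so $2^k\psi\ge3u^2$. If $u>\mu_k$, then $m\le u/8$ and $2^k\psi\le u/8$, so
\[
u\le\sum_{j\in S_k}|z_j|\le m+2^k(\rho+\psi)+b\le\frac u4+2^k|\rho|+b.
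\]
In both cases,
\begin{equation}\label{c3}
3u^2\le2^k\psi+11n\rho^2+11b^2.
\end{equation}
Since $1/(2\alpha)\ge15n$ and $12b^2\le b$, estimates \eqref{c1}--\eqref{c3} give
\[
\frac{\J(z)-\J(x)}\alpha\ge h_1^2+\rho^2+u^2+b.
\]
By \eqref{c2}, the right-hand side is positive when $h\ne0$.
\end{proof}

\section{An example with exact asymptotics}\label{sec5}

Consider the recovery of the coefficients of a power series from its values on $(0,1)$. The forward operator is
\[
A:\ell_2\to L^2(0,1),\qquad(Ax)(\zeta)=\sum_{j\ge1}x_j\zeta^{j-1}.
\]
It is injective by the identity theorem. Since $A^*A$ is the Hilbert matrix, $A$ is bounded but not compact, so singular values cannot describe the support size here. The widths of the columns can. The node distribution used below goes back to Newman and Ganelius in rational approximation, cf.\ \cite{G79}.

\begin{theorem}
For this operator, $q=2$ and fixed $0<\eta<1$,
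\[
s_A(\alpha,\eta)=\Big(\frac1{2\pi^2}+o(1)\Big)\log^2\frac1{\alpha\eta}\qquad\text{as }\alpha\to0.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{asym}(2), it suffices to prove
\begin{equation}\label{NH}
N_A(t)=\Big(\frac2{\pi^2}+o(1)\Big)\log^2\frac1t\qquad\text{as }t\to0.
\end{equation}
Put $g_v(\zeta)=\zeta^{e^v-1/2}$. The columns of $A$ correspond to $v=\log(j-\frac12)\ge-1$. For a finite set $U\subset\mathbb R$, the M\"untz distance formula \cite[Section 4.2]{BE95} reads
\begin{equation}\label{muntz}
-\log\dist\big(g_v,\operatorname{span}\{g_u:u\in U\}\big)=\frac{v+\log2}2+\sum_{u\in U}K(v-u),
\end{equation}
where $K(v)=-\log\tanh(|v|/2)$. The expansion $K(v)=2\sum_{l\text{ odd}}e^{-l|v|}/l$ gives $\int_{\mathbb R}K=\pi^2/2$.

For large $L$, put $\varphi(v)=2\pi^{-2}(L-v/2)_+$ and $K_L=\min\{K,K(1/L)\}$. Call a set $U$ regular if $|\#(U\cap I)-\int_I\varphi|\le3$ for every bounded interval $I$. For such a set, uniformly in $v\ge-1$,
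\begin{equation}\label{pot}
\sum_{u\in U}K_L(v-u)=\int K_L(v-u)\varphi(u)\,du+\mathcal O(\log L)=(L-v/2)_++\mathcal O(\log L).
\end{equation}
The first equality follows by integrating over the superlevel sets of $K_L$, which are intervals, and using $K(1/L)=\mathcal O(\log L)$. The second holds because $\varphi$ is $\pi^{-2}$-Lipschitz, $\varphi(v)=\mathcal O(L)$, $\int|u|K(u)\,du<\infty$ and $\int(K-K_L)=\mathcal O(L^{-1}\log L)$. The points $v_i=2L-\pi\sqrt{2i}$, $i\ge0$, satisfy $\int_{v_i}^\infty\varphi=i$. So they form a regular set, even with the constant $1$ in place of $3$.

For the upper estimate, keep the points $v_i\ge-\log L$. Their number is $(2\pi^{-2}+o(1))L^2$. The discarded points contribute $\mathcal O(1)$ to \eqref{pot}, because an interval $[-l-1,-l]$ contains $\mathcal O(L+l)$ of them, each contributing $\mathcal O(e^{-l})$. By \eqref{muntz}, all columns lie within $L^Ce^{-L}$ of the span of the retained functions $g_{v_i}$, where $C$ is an absolute constant. This proves the upper estimate in \eqref{NH}.

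For the lower estimate, move each $v_i\ge2\log L$ to the nearest point of the form $\log(j-\frac12)$. There are $k=(2\pi^{-2}+o(1))L^2$ such points. Each moves by at most $L^{-2}$, while their gaps are at least $\pi^2/(2L)$. So the whole set remains regular, and the moved points are at least $1/L$ apart. By \eqref{muntz} and \eqref{pot}, each of the corresponding $k$ columns has distance at least $d=L^{-C}e^{-L}$ from the span of the others. Hence $\|Ah\|\ge d\|h\|_\infty$ for $h$ supported on their indices.

If $\dim V<k$, some such $h\ne0$ satisfies $Ah\perp V$. Then
\[
d\|h\|_\infty\le\|Ah\|\le k\|h\|_\infty\sup_j\dist(a_j,V).
\]
Thus $N_A(d/(2k))\ge k$, which completes the proof of \eqref{NH}.
\end{proof}

\section{Conclusion}

For quadratic fidelity, $0<\eta<1$ and injective linear operators, the worst-case support size in $\ell_1^2-\eta\ell_2^2$ regularization is governed by the Kolmogorov widths of the columns at the level $\sqrt{2\alpha\eta}$. No bound that is uniform over all data exists for $\eta=0$ or for $q\ne2$. A weakly sequentially closed nonlinear operator with injective derivative at $0$ obeys the same lower bounds as that derivative. Its minimizers can nevertheless have exponentially larger supports, even under the usual nonlinearity conditions.

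The data in Section \ref{sec3} depend on $\alpha$ and are not required to approach a fixed exact right-hand side. In that more restricted regime, \eqref{firstrate} can be the better bound. We have not determined the exact constant when the widths decay polynomially, nor a lower bound for operators with a nontrivial kernel.

\end{document}
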